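\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\cat}[1]{\mathbf{#1}}
\newcommand{\wghts}{\cat{Weight}}
\newcommand{\sieves}{\cat{Sieve}}
\newcommand{\mets}{\cat{Met}}
\newcommand{\ults}{\cat{Ult}}
\newcommand{\trees}{\cat{Tree}}
\newcommand{\cuts}{\cat{Cut}}
\newcommand{\negs}{\cat{Neg}}
\newcommand{\D}{\cat{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sle}{\mathcal{E}}
\newcommand{\prj}{\mathcal{P}}
\newcommand{\rips}{\mathcal{R}}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\newcommand{\cyl}[2]{[\,#1\mid #2\,]}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\defn}[1]{\textbf{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
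\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Functorial Overlapping Clustering without Stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sieving functors are the functorial hierarchical clustering methods whose clusters may overlap. Culbertson, Guralnik and Stiller put the stationary ones in bijection with clustering domains, and asked for a characterization that includes the others. We give one. All sieving functors are in bijection with a class of clustering domains that we call cylindrical, and each is computed by doubling the data in a fixed way, projecting to its domain, and taking the Rips sieve. The earlier correspondence is the diagonal part of this one. We then prove a dichotomy: a sieving functor either is a rescaled single-linkage, or produces every flag cover on some subset and has $\Theta(3^{n/3})$ clusters on $n$ points in the worst case. Finally, we replace the non-existence of projections to cut metrics and tree metrics by a sharp quantitative statement: the outputs of any sieving functor are, in the worst case, exactly as far from cut metrics as they are from ultrametrics.
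\end{abstract}

\maketitle

\section{Introduction}

A clustering method is easier to trust when its outputs on related data sets are related. Jardine and Sibson~\cite{js} built their theory of hierarchical clustering on requirements of this kind, and allowed clusters to overlap in order to escape the chaining of single-linkage. After Kleinberg~\cite{kleinberg} showed that a short list of natural axioms for partitions is inconsistent, Carlsson and M\'emoli~\cite{cm10,cm13} proposed functoriality under non-expansive maps as the basic requirement. They found that for dendrograms it leaves essentially only single-linkage.

Overlaps change this. Culbertson, Guralnik, Hansen and Stiller~\cite{cghs} constructed many functors with values in flag covers, and showed that the non-trivial ones lie between Rips clustering and single-linkage. Culbertson, Guralnik and Stiller~\cite{cgs} then studied the hierarchical versions, called sieving functors. Their main theorem says that the \emph{stationary} sieving functors, those which are idempotent and never increase a dissimilarity, correspond bijectively to \emph{clustering domains}. As an application they showed that there is no functorial projection onto tree metrics or onto cut metrics. Stationarity is a real restriction, since it excludes a method as basic as \v{C}ech sieving, and the authors asked for a characterization covering the non-stationary functors.

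The closest later work known to us is that of Shiebler~\cite{shiebler}, who developed the bounds of~\cite{cghs} for hierarchical methods, and of M\'emoli and Pinto~\cite{mp}, who represented every vertex-preserving endofunctor of directed graphs by a family of pointed motifs. The particular domains of $q$-metrics have been studied in depth~\cite{mw}, and hierarchies without overlaps have recently been examined under Kleinberg's axioms~\cite{kdgt}. To our knowledge, the correspondence with clustering domains has remained confined to the stationary case.

In this paper we remove the hypothesis of stationarity from both the correspondence and its application. Theorem~\ref{thm:main} attaches a clustering domain to every sieving functor, identifies the domains that arise, and recovers the functor from the projection and the Rips sieve. The idea resembles that of dilation in operator theory: the projection acts on a doubled data set and writes its output on the second copy. Without extra points no such factorization exists (Remark~\ref{rem:doubling}).

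We then ask what these functors can produce. Every one of them, apart from rescalings of single-linkage, computes a fixed power of an arbitrary graph at some scale (Theorem~\ref{thm:dichotomy}). It follows that the uniqueness of single-linkage persists when partitions are replaced by any proper hereditary class of flag covers, and that every other functor has, up to a constant factor, as many clusters in the worst case as Rips sieving (Theorem~\ref{thm:count}). Theorem~\ref{thm:distortion} determines exactly how well a functor can approximate tree metrics or cut metrics. The final section applies these ideas to the questions on injective envelopes and efficient sieving with which~\cite{cgs} closes.

\subsection{Weights and Graphs}
We use the terminology of~\cite{cgs}. A \defn{weight} on a finite non-empty set $X$ is a symmetric function $u\colon X\times X\to\Rp$ vanishing on the diagonal. The set $\wghts_X$ of weights on $X$ is ordered pointwise. For $f\colon X\to Y$ and $w\in\wghts_Y$, the \defn{pullback} is $(f^*w)_{xy}=w_{f(x)f(y)}$. In the category $\wghts$, a morphism $(X,u)\to(Y,w)$ is a map $f$ with $f^*w\leq u$. Metrics may vanish off the diagonal. We write $\mets$ and $\ults$ for the full subcategories of metrics and ultrametrics, and $\Delta_s$ for the two-point space of weight $s$.

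Graphs are finite and simple. The \defn{threshold graph} $G_t(u)$ joins distinct points $x,y$ when $u_{xy}\leq t$. The \defn{power} $G^k$ of a graph $G$ joins distinct vertices $x,y$ when $\dist_G(x,y)\leq k$.

\section{Overlapping Hierarchies: Sieving Functors}

A \defn{flag cover} of $X$ is the family of maximal cliques of a graph on $X$, and its members are called \defn{clusters}. Its \defn{trace} on $Z\subseteq X$ is the flag cover of the subgraph induced on $Z$; this consists of the maximal sets among the intersections of clusters with $Z$. A \defn{sieve} is a right-continuous family of flag covers, indexed by $t\in\Rp$, which coarsens as $t$ grows and eventually equals $\{X\}$. A map of sets is a morphism of sieves if at every scale it sends each cluster into a cluster.

\begin{definition}
A \defn{sieving functor} is a functor $\CC\colon\wghts\to\sieves$ that preserves underlying sets and maps. A \defn{weight functor} is such a functor $\F\colon\wghts\to\wghts$. Equivalently, $\F$ assigns to each weight $u$ a weight $\F u$ on the same set, so that $f^*w\leq u$ implies $f^*\F w\leq\F u$.
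\end{definition}

The Rips sieve $\rips(u)$ has the maximal cliques of $G_t(u)$ as its clusters at scale $t$. The functor $\rips\colon\wghts\to\sieves$ is invertible~\cite[proof of Proposition~13]{cgs}. Hence every sieving functor is $\CC=\rips\circ\F$ for a unique weight functor $\F$, and we always use the letters $\CC$ and $\F$ for such a pair.

\begin{example}[Rescaled Single-Linkage]\label{ex:sl}
Let $(\sle u)_{xy}$ be the least $t$ for which $x$ and $y$ lie in one component of $G_t(u)$. For non-decreasing $\varphi\colon\Rp\to\Rp$, put $(\sle_\varphi u)_{xy}=\varphi((\sle u)_{xy})$ for $x\neq y$. Then $\sle_\varphi$ is a weight functor with values in $\ults$, so all covers produced by $\rips\circ\sle_\varphi$ are partitions. We call this sieving functor a \defn{rescaled single-linkage}.
\end{example}

\begin{example}[$k$-Linkage]\label{ex:lk}
For an integer $k\geq1$, the rule $G_t(\F u)=G_t(u)^k$ defines the $k$-linkage functor of~\cite{cghs}. It is Rips sieving for $k=1$ and \v{C}ech sieving for $k=2$. For $k\geq2$, $\F$ is not idempotent.
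\end{example}

\begin{definition}[\cite{cgs}]
A \defn{clustering domain} is a full subcategory $\D$ of $\wghts$ that contains the zero weights and is closed under pullbacks and under suprema of bounded families. A \defn{projection} is a weight functor $\prj$ with $\prj\prj u=\prj u\leq u$ for all $u$. A sieving functor is \defn{stationary} if its weight functor is a projection.
\end{definition}

For a clustering domain $\D$, let $\prj_\D u$ be the greatest member of $\D$ below $u$. This is a projection with image $\D$~\cite[Proposition~20]{cgs}. The result we wish to extend, \cite[Theorem~28]{cgs}, states that $\D\mapsto\rips\circ\prj_\D$ is a bijection from clustering domains to stationary sieving functors.

\begin{remark}\label{rem:generated}
Let $\cat{G}$ be a non-empty class of weight spaces. Pullbacks commute with suprema, and constant maps pull every weight back to zero. Therefore the smallest clustering domain $\D$ containing $\cat{G}$, which we say is \defn{generated} by $\cat{G}$, consists of the suprema of bounded families of pullbacks of members of $\cat{G}$. In particular,
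\[
\prj_\D u=\sup\{h^*g \mid (Y,g)\in\cat{G},\ h\colon(X,u)\to(Y,g)\text{ a morphism}\}.
\]
\end{remark}

\section{Cylindrical Clustering Domains}

\subsection{Cylinders and the correspondence}
Fix a constant $c\geq3$, and let $\sigma(t)=t/(1+t)$, with $\sigma(\infty)=1$. For a set $X$, let $X'=\{x'\mid x\in X\}$ be a disjoint copy.

\begin{definition}[Cylinder]
For $u,v\in\wghts_X$, the \defn{cylinder} $\cyl{u}{v}$ is the weight on $X\cup X'$ with the following values, where $x\neq y$:
\[
\begin{array}{c|cccc}
\text{pair}&(x,y)&(x,x')&(x,y')&(x',y')\\ \hline
\text{weight}&c+\sigma(u_{xy})&c+1&c+2&c+2+\sigma(v_{xy})
\end{array}
\]
The \defn{double} $\cyl{u}{\infty}$ of $u$ is given by the same table with $v_{xy}=\infty$. We do not count it as a cylinder when $|X|\geq 2$.
\end{definition}

All these values lie in $[c,2c]$, so cylinders and doubles are metrics. A morphism $f\colon(X,u)\to(Y,w)$ extends to a map $\hat f$ by $\hat f(x')=f(x)'$, and $\hat f$ is a morphism of the doubles. Thus doubling is a functor. Comparing the four columns of the table also gives, for every $z\in\wghts_Y$,
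\begin{equation}\label{eq:pull}
\max\big(\hat f^*\cyl{w}{z},\ \cyl{u}{0}\big)=\cyl{u}{f^*z}.
\end{equation}
(If $x\neq y$ and $f(x)=f(y)$, the four values of the pullback are $0$, $c+1$, $c+1$, $0$, and the second term attains the maximum.)

\begin{definition}[Cylindrical Domain]
A clustering domain $\D$ is \defn{cylindrical} if
\begin{enumerate}
\item[(i)] it is generated by the cylinders it contains;
\item[(ii)] for every $(X,u)$, the set $\D(u)=\{v\in\wghts_X\mid\cyl{u}{v}\in\D\}$ is non-empty, bounded and closed downwards.
\end{enumerate}
\end{definition}

To compute the projection of a double we must control all of its morphisms to cylinders. The next lemma shows that the maps $\hat f$ account for everything that matters.

\begin{lemma}\label{lem:rigid}
Let $u\in\wghts_X$ and $w,z\in\wghts_Y$. For every morphism $h\colon\cyl{u}{\infty}\to\cyl{w}{z}$ there is a morphism $f\colon(X,u)\to(Y,w)$ with $h^*\cyl{w}{z}\leq\cyl{u}{f^*z}$.
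\end{lemma}
\begin{proof}
On pairs with a point in $X$, the weights $\cyl{u}{f^*z}$ and $\cyl{u}{\infty}$ agree, so the inequality holds there for any $f$. On pairs of distinct points of $X'$, the right side is at least $c+2$. Hence only those pairs $x',y'$ need attention on which the left side exceeds $c+2$. For such a pair, $h(x')=p'$ and $h(y')=q'$ with $p\neq q$ in $Y$. If there is no such pair, a constant $f$ will do.

Suppose there is one. The only points within $c+1$ of $p'$ are $p$ and $p'$, so $h(x)\in\{p,p'\}$, and likewise $h(y)\in\{q,q'\}$. Thus $h(X)$ has at least two points. Its diameter is less than $c+1$, whereas a point of $Y'$ is at distance at least $c+1$ from every other point. Consequently $h(X)\subseteq Y$. Let $f$ be the restriction of $h$ to $X$; it is a morphism $(X,u)\to(Y,w)$ because $\sigma$ is strictly increasing. For every pair as above we now have $f(x)=p$ and $f(y)=q$, and both sides equal $c+2+\sigma(z_{pq})$.
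\end{proof}

Given a sieving functor $\CC=\rips\circ\F$, let $\D_\CC$ be the clustering domain generated by all cylinders $\cyl{u}{v}$ with $v\leq\F u$.

\begin{proposition}[Projection of a Double]\label{prop:double}
For every weight $u$ we have $\prj_{\D_\CC}\cyl{u}{\infty}=\cyl{u}{\F u}$.
\end{proposition}
\begin{proof}
The cylinder $\cyl{u}{\F u}$ belongs to $\D_\CC$ and lies below the double, which gives one inequality. For the other, let $h$ be a morphism from the double to a generator $\cyl{w}{z}$, and take $f$ from Lemma~\ref{lem:rigid}. Then $f^*z\leq f^*\F w\leq\F u$, so $h^*\cyl{w}{z}\leq\cyl{u}{\F u}$. Now apply Remark~\ref{rem:generated}.
\end{proof}

\begin{theorem}[Correspondence]\label{thm:main}
The assignment $\CC\mapsto\D_\CC$ is a bijection between all sieving functors and the cylindrical clustering domains. Moreover, for every sieving functor $\CC=\rips\circ\F$:
\begin{enumerate}
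\item $\CC$ factors through doubling, the projection to $\D_\CC$, and Rips sieving. Explicitly, for all $(X,u)$ and $t\geq0$,
\[
\rips\big(\prj_{\D_\CC}\cyl{u}{\infty}\big)_{c+2+\sigma(t)}=\{X\cup A'\mid A\in\CC(u)_t\},
\]
and $\D_\CC$ is the only cylindrical domain with this property.
\item The \defn{diagonal} $\D_\CC^0=\{u\mid\cyl{u}{u}\in\D_\CC\}$ is a clustering domain, and its projection is the greatest projection below $\F$.
\item $\CC$ is stationary if and only if $\CC=\rips\circ\prj_{\D_\CC^0}$. In that case $\D_\CC^0$ is the domain attached to $\CC$ in~\cite{cgs}.
\end{enumerate}
\end{theorem}
\begin{proof}
A cylinder $\cyl{u}{v}\in\D_\CC$ lies below $\cyl{u}{\infty}$, hence below $\cyl{u}{\F u}$ by Proposition~\ref{prop:double}. Therefore
\begin{equation}\label{eq:fibre}
\D_\CC(u)=\{v\mid v\leq\F u\}.
\end{equation}
This shows that $\D_\CC$ is cylindrical and determines $\CC$.

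Conversely, let $\D$ be cylindrical and put $\F u=\sup\D(u)$. As $\sigma$ is continuous and increasing, $\cyl{u}{\F u}$ is the supremum of the cylinders $\cyl{u}{v}$ with $v\in\D(u)$, so it belongs to $\D$. Hence $\D(u)=\{v\mid v\leq\F u\}$, and in particular $\cyl{u}{0}\in\D$. If $f\colon(X,u)\to(Y,w)$ is a morphism, then \eqref{eq:pull} with $z=\F w$ shows that $\cyl{u}{f^*\F w}\in\D$, that is, $f^*\F w\leq\F u$. So $\F$ is a weight functor. The domains $\D$ and $\D_{\rips\circ\F}$ are generated by the same cylinders, and the bijection follows.

For (1), consider the threshold graph of $\cyl{u}{\F u}$ at $c+2+\sigma(t)$. Each point of $X$ is adjacent to all other points, and $X'$ carries a copy of $G_t(\F u)$. This gives the formula. Its left side determines $\CC$, so uniqueness follows from the bijection.

For (2) we use the standard argument of Knaster and Tarski. By \eqref{eq:fibre}, $\D_\CC^0=\{u\mid u\leq\F u\}$. This class contains the zero weights. It is closed under pullbacks, since $u\leq\F u$ gives $f^*u\leq f^*\F u\leq\F f^*u$, and under bounded suprema, since $\F$ is order-preserving. Its projection $\prj$ satisfies $\prj u\leq\F\prj u\leq\F u$. If $\mathcal{Q}\leq\F$ is any projection, then $\mathcal{Q}u=\mathcal{Q}\mathcal{Q}u\leq\F\mathcal{Q}u$. Thus $\mathcal{Q}u$ is a member of $\D_\CC^0$ below $u$, and $\mathcal{Q}u\leq\prj u$.

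By (2), $\F$ is a projection exactly when it equals $\prj$, and its image is then $\D_\CC^0$. This is (3).
\end{proof}

\begin{remark}\label{rem:doubling}
The extra points cannot be traded for a fixed preprocessing of the weights. Suppose there were a weight functor $\mathcal{N}$ and a non-decreasing $\rho\colon\Rp\to[0,\infty]$ such that every weight functor had the form $(\F u)_{xy}=\rho((\prj\mathcal{N}u)_{xy})$, $x\neq y$, for some projection $\prj$. All maps between zero weights are morphisms, so $\mathcal{N}0$ has one off-diagonal value $e$, the same on every set. The functors with a constant off-diagonal value $M$ give $M\leq\rho(e)$ for all $M$, so $\rho(e)=\infty$. Now take $\F$ to be the identity. Its values are finite, so $\prj\mathcal{N}u\leq\mathcal{N}0$, and idempotency gives $\prj\mathcal{N}u\leq\prj\mathcal{N}0$. Applying $\rho$ yields $u\leq0$ for every $u$, which is false.
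\end{remark}

\subsection{Single-linkage as the only exception}
We turn to the covers that a sieving functor can produce. For $0\leq s<S$ and a graph $G$, let $w_G=w_G^{s,S}$ be the weight equal to $s$ on edges and to $S$ on all other pairs of distinct vertices. A map sending each edge to an edge or to a single vertex is a morphism between such weights. Let $\Pi_j$ be the path with vertices $0,\dots,j$, and let $\Pi_\infty$ consist of two non-adjacent vertices, which we call its ends.

\begin{definition}
The \defn{profile} of $\F$ at $(s,S)$ is the sequence $a_1,a_2,\dots,a_\infty$, where $a_j=a_j(s,S)$ is the value of $\F w_{\Pi_j}$ on the two ends of $\Pi_j$. The \defn{two-point function} $\varphi$ of $\F$ is defined by $\F\Delta_s=\Delta_{\varphi(s)}$. It is non-decreasing, and $a_1(s,S)=\varphi(s)$.
\end{definition}

The following lemma rests on the classical retraction of a reflexive graph onto a shortest path, which M\'emoli and Pinto~\cite{mp} used to show that endofunctors of directed graphs preserve symmetry.

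\begin{lemma}\label{lem:profile}
Every profile is non-decreasing, and $(\F w_G)_{xy}=a_{\dist_G(x,y)}$ for all distinct vertices $x,y$ of any graph $G$.
\end{lemma}
\begin{proof}
Let $j=\dist_G(x,y)$. If $j$ is finite, a shortest path gives a morphism $w_{\Pi_j}\to w_G$, and $z\mapsto\min(\dist_G(x,z),j)$ gives one in the other direction. Both match $x,y$ with the ends. If $j=\infty$, use the inclusion of $\{x,y\}$ and the map sending the component of $x$ to one end and all other vertices to the other. Functoriality gives the equality. For $i\leq j\leq\infty$ there is a morphism $w_{\Pi_j}\to w_{\Pi_i}$ preserving the ends, so $a_i\leq a_j$.
\end{proof}

Profiles also control $\F$ on arbitrary weights. The lower bound below is the single-linkage bound of~\cite{cghs,cgs}.

\begin{lemma}\label{lem:sandwich}
We have $\sle_\varphi\leq\F$. If $\alpha\geq1$ and $a_j(s,S)\leq\alpha\,a_1(s,S)$ for all $s<S$ and all finite $j$, then also $\F\leq\alpha\,\sle_\varphi$.
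\end{lemma}
\begin{proof}
Take $x\neq y$ in $(X,u)$ and put $s=(\sle u)_{xy}$. The set $A=\{x\}\cup\{z\mid(\sle u)_{xz}<s\}$ omits $y$, and every weight between $A$ and its complement is at least $s$. Collapsing these two sets is a morphism to $\Delta_s$, so $(\F u)_{xy}\geq\varphi(s)$.

Next choose $S$ larger than every value of $u$. A path of some length $j$ from $x$ to $y$ in $G_s(u)$ is a morphism $w_{\Pi_j}^{s,S}\to u$. Under the hypothesis, $(\F u)_{xy}\leq a_j(s,S)\leq\alpha\varphi(s)$.
\end{proof}

\begin{lemma}\label{lem:triple}
A clustering domain $\D\not\subseteq\ults$ contains $w_{\Pi_2}^{s,S}$ for some $s<S$.
\end{lemma}
\begin{proof}
By restriction, $\D$ contains a three-point space with $s:=\max(u_{xy},u_{yz})<u_{xz}=:S$, and it contains $\Delta_s$. The equilateral triangle of side $s$ is a maximum of pullbacks of $\Delta_s$, and its maximum with $u$ is $w_{\Pi_2}^{s,S}$.
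\end{proof}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Every sieving functor $\CC$ satisfies exactly one of the following:
\begin{enumerate}
\item[(a)] $\CC$ is a rescaled single-linkage;
\item[(b)] there are $s<S$, a scale $t$ and an integer $k\geq1$ such that, for every graph $G$, the clusters of $\CC(w_G^{s,S})_t$ are the maximal cliques of $G^k$.
\end{enumerate}
In case (b), every flag cover is a trace of some $\CC(u)_t$. If $\CC$ is also stationary, one may take $k=1$, so that every flag cover is itself of the form $\CC(u)_t$.
\end{theorem}
\begin{proof}
If every profile is constant on finite indices, Lemma~\ref{lem:sandwich} with $\alpha=1$ gives (a). Otherwise $a_k<a_{k+1}$ for some $s<S$ and some finite $k$. For $t=a_k$, Lemma~\ref{lem:profile} gives $G_t(\F w_G)=G^k$, which is (b).

Assume (b), and let $H$ be a graph on $Z$. Form $G$ by replacing each edge of $H$ with a path of length $k$. Distances between points of $Z$ are multiplied by $k$, so $G^k$ induces $H$ on $Z$. This proves the claim about traces. Traces of partitions are partitions, so (a) and (b) are exclusive. If $\CC$ is stationary, the image of $\F$ is therefore a clustering domain not contained in $\ults$. By Lemma~\ref{lem:triple}, $\F$ fixes some $w_{\Pi_2}^{s,S}$, and for these parameters $a_1=s<S=a_2$.
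\end{proof}

\begin{corollary}\label{cor:hereditary}
Let $\mathfrak{H}$ be a class of flag covers that is closed under isomorphisms and traces and omits at least one flag cover. A sieving functor all of whose covers lie in $\mathfrak{H}$ is a rescaled single-linkage.\qed
\end{corollary}

For partitions this is essentially the uniqueness theorem of Carlsson and M\'emoli~\cite{cm10,cm13}. The corollary applies equally to flag covers with overlaps of bounded size~\cite{js}, to those forming weak hierarchies~\cite{bd}, and to those whose clusters are intervals of a linear order.

\begin{remark}
These conclusions do not come from admitting non-metric inputs. A functor defined only on $\mets$ extends to $\wghts$, with the same set of outputs, by precomposing with the shortest-path projection $\prj_\mets$.
\end{remark}

The next corollary shows that even a slight relaxation of the ultrametric inequality, such as the $q$-metric inequality for a large finite $q$, leaves room for the domains of all sieving functors.

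\begin{corollary}
Let $\cat{K}\not\subseteq\ults$ be a clustering domain closed under multiplication by positive scalars. If $c$ is large enough, then $\D_\CC\subseteq\cat{K}$ for every sieving functor $\CC$.
\end{corollary}
\begin{proof}
Take $w=w_{\Pi_2}^{s,S}\in\cat{K}$ and $c$ with $(c+3)s\leq cS$. Let $g$ be a cylinder and $x\neq y$ two of its points. Send $x$ to $0$, $y$ to $2$, and every other point to $1$. Since $g_{xy}s/S\leq c$, this is a morphism $g\to(g_{xy}/S)w$, and it preserves $g_{xy}$. Hence $g$ is a maximum of pullbacks of members of $\cat{K}$.
\end{proof}

For methods that use only the order of the dissimilarities, profiles give a complete list. The reduction of such methods to threshold graphs is familiar from ordinal clustering~\cite{janowitz}.

\begin{proposition}[Ordinal Methods]
Suppose $\F(h\circ u)=h\circ\F u$ for every $u$ and every continuous non-decreasing $h\colon\Rp\to\Rp$ with $h(0)=0$. Then $\F$ is zero, single-linkage, or $k$-linkage for some $k\geq1$.
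\end{proposition}
\begin{proof}
Use the profile at $(0,1)$. Taking $h=0$ shows that $a_1=0$. Given $u$ and $t$, choose $h$ vanishing on $[0,t]$ and equal to $1$ at all values of $u$ and $\F u$ exceeding $t$. Then $h\circ u=w_G^{0,1}$ for $G=G_t(u)$. By Lemma~\ref{lem:profile}, distinct points satisfy $(\F u)_{xy}\leq t$ exactly when $a_{\dist_G(x,y)}=0$. The set of $j$ with $a_j=0$ consists of all indices, of all finite indices, or of $1,\dots,k$. These are the three cases.
\end{proof}

\subsection{Counting clusters}
A graph on $n$ vertices has at most $3^{n/3}$ maximal cliques, by a theorem of Moon and Moser~\cite{mm}. The subdivision used above adds too many vertices to approach this bound, so we need a more economical construction.

\begin{lemma}\label{lem:ring}
Let $k\geq1$, $m\geq2$ and $r\in\{2,3\}$. There is a graph $G$ with at most $rkm+5k^3$ vertices, and a set $Z$ of vertices partitioned into $km$ blocks of size $r$, such that distinct $x,y\in Z$ satisfy $\dist_G(x,y)>k$ if and only if they lie in the same block.
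\end{lemma}
\begin{proof}
For $k=1$ take a complete multipartite graph. For $k\geq2$, let $Z=\mathbb{Z}_{rk}\times\{1,\dots,m\}$, with layers $L_p=\{p\}\times\{1,\dots,m\}$, and build $G$ as follows.
\begin{itemize}
\item Make each layer a clique.
\item If $k\nmid p$, join $(p,i)$ to $(p+1,i)$. If $k\mid p$, join $(p,i)$ to $(p+1,j)$ for all $j\neq i$; call these edges \emph{crossings}.
\item For each unordered pair $p,q$ at cyclic distance greater than $k$, add a \emph{connector}: a path of $k-1$ new vertices, with the first joined to all of $L_p$ and the last to all of $L_q$.
\end{itemize}
There are at most $\binom{3k}{2}(k-1)<5k^3$ new vertices. The blocks are the sets $\{(p+\ell k,i)\mid0\leq\ell<r\}$. Since $r\leq3$, distinct points $(p,i)$ and $(q,j)$ share a block exactly when $i=j$ and the cyclic distance $\delta$ between $p$ and $q$ equals $k$.

If $\delta<k$, we reach $L_q$ from $(p,i)$ in $\delta$ steps, and $(q,j)$ in at most one more. If $\delta>k$, a connector gives a path of length $k$. If $\delta=k$, a walk of $k$ steps in one direction around the cycle uses exactly one crossing. Such walks from $(p,i)$ reach precisely the points $(q,j)$ with $j\neq i$.

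It remains to exclude other short paths within a block. Suppose a shortest path between two points of a block has length at most $k$. It cannot enter a connector and return to the same layer, because layers are cliques. It cannot traverse a connector, because that takes all $k$ steps and joins layers at cyclic distance greater than $k$. So it stays in $Z$, and must make $k$ steps in one direction. As just seen, this changes the second coordinate, a contradiction.
\end{proof}

\begin{theorem}[Number of Clusters]\label{thm:count}
Let $\mu(n)$ be the largest number of clusters that a sieving functor $\CC$ produces at one scale on $n$ points. If $\CC$ is a rescaled single-linkage, then $\mu(n)\leq n$. Otherwise, with $k$ as in Theorem~\ref{thm:dichotomy},
\[
3^{\,n/3-4k^3}\leq\mu(n)\leq3^{\,n/3}\qquad\text{for all }n.
\]
\end{theorem}
\begin{proof}
Only the lower bound needs proof, and it is trivial for $n\leq12k^3$. For larger $n$, apply Lemma~\ref{lem:ring} with $r=3$ and $m=\lfloor(n-5k^3)/(3k)\rfloor\geq2$, and add isolated vertices until $G$ has $n$ of them. On $Z$, the power $G^k$ induces a complete multipartite graph with $3^{km}$ maximal cliques. These extend to distinct maximal cliques of $G^k$, and $km\geq n/3-4k^3$.
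\end{proof}

\subsection{Approximating cut metrics and tree metrics}
Let $\trees$ and $\cuts$ be the classes of finite metrics pulled back from metric trees and from $\ell_1$, respectively. Let $\negs$ be the class of weights of negative type, that is, of the form $\|\psi(x)-\psi(y)\|^2$ for a map $\psi$ to a Euclidean space. We have $\ults\subseteq\trees\subseteq\cuts\subseteq\negs$; see~\cite{dl}.

It was shown in~\cite[Corollaries~39 and~40]{cgs} that a clustering domain containing $\trees$ contains $\mets$, so that neither $\trees$ nor $\cuts$ is the image of a projection. This leaves open functors that are not idempotent, that reach only part of these classes, or that land merely close to them. We treat all three at once. The use of expanders to obstruct embeddings follows Linial, London and Rabinovich~\cite{llr}.

\begin{definition}
For $\alpha\geq1$, a weight $v$ is \defn{within $\alpha$} of a class $\cat{K}$ if $w\leq v\leq\alpha w$ for some $w\in\cat{K}$.
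\end{definition}

\begin{theorem}[Distortion]\label{thm:distortion}
Let $\F$ be a weight functor with two-point function $\varphi$, let $\alpha\geq1$, and let $\ults\subseteq\cat{K}\subseteq\negs$. Every output of $\F$ is within $\alpha$ of $\cat{K}$ if and only if $\F\leq\alpha\,\sle_\varphi$. In particular, this condition does not depend on $\cat{K}$.
\end{theorem}
\begin{proof}
If $\F\leq\alpha\,\sle_\varphi$, then $w=\sle_\varphi u\in\ults$ satisfies $w\leq\F u\leq\alpha w$, by Lemma~\ref{lem:sandwich}.

For the converse, fix $s<S$ and a finite $j$. By~\cite{lps}, for infinitely many $d\geq6$ there are arbitrarily large connected $d$-regular graphs whose second largest adjacency eigenvalue is at most $2\sqrt{d-1}$. Let $G$ be one of them, with $N$ vertices and edge set $E$. For a Euclidean-valued map $\psi$ on its vertices, translated to have mean zero,
\[
\sum_{xy\in E}\|\psi(x)-\psi(y)\|^2\geq(d-2\sqrt d)\sum_x\|\psi(x)\|^2
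=\frac{d-2\sqrt d}{2N}\sum_{x,y}\|\psi(x)-\psi(y)\|^2,
\]
where the last sum is over ordered pairs. Dividing by $|E|=dN/2$, we see that every $w\in\negs$ on the vertices of $G$ satisfies
\[
\frac1{|E|}\sum_{xy\in E}w_{xy}\geq\Big(1-\frac2{\sqrt d}\Big)\frac1{N^2}\sum_{x,y}w_{xy}.
\]
Choose $w\in\cat{K}$ with $w\leq\F w_G\leq\alpha w$. By Lemma~\ref{lem:profile}, $w_{xy}\leq a_1$ on edges, and $w_{xy}\geq a_j/\alpha$ when $\dist_G(x,y)\geq j$. At most $Nd^j$ ordered pairs are at distance less than $j$. Therefore
\[
a_1\geq\Big(1-\frac2{\sqrt d}\Big)\Big(1-\frac{d^j}N\Big)\frac{a_j}\alpha.
\]
Letting $N\to\infty$ and then $d\to\infty$ gives $a_j\leq\alpha a_1$, and Lemma~\ref{lem:sandwich} finishes the proof.
\end{proof}

\begin{corollary}
A clustering domain has all its members within $\alpha$ of $\cuts$, or of $\trees$, if and only if it is contained in the clustering domain $\{u\mid u\leq\alpha\,\sle u\}$.
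\end{corollary}
\begin{proof}
This class is the diagonal belonging to the weight functor $\alpha\sle$, so it is a clustering domain, and its members are within $\alpha$ of $\ults$. Conversely, apply the theorem to the projection of the given domain, noting that $\varphi(s)\leq s$.
\end{proof}

\begin{corollary}
A weight functor with values in $\negs$ equals $\sle_\varphi$. If it satisfies $u/\beta\leq\F u\leq u$ for all metrics $u$ on $n\geq2$ points, then $\beta\geq n-1$.
\end{corollary}
\begin{proof}
The first claim is the case $\alpha=1$. For the second, $\sle_\varphi$ sends $n$ equally spaced points on a line to an equilateral space.
\end{proof}

Single-linkage attains $\beta=n-1$, by the triangle inequality. In contrast, every $n$-point metric is within $O(\log n)$ of $\cuts$ by Bourgain's theorem~\cite{bourgain}. Functoriality thus raises the optimal distortion from logarithmic to exactly $n-1$.

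\section{Injective envelopes and the choice of morphisms}

The discussion ending~\cite{cgs} suggests that efficient sieving calls for, among other things, thin injective envelopes and a restriction on the morphisms. Theorem~\ref{thm:count} shows that the second is indeed necessary for anything beyond single-linkage. We now show that the first is unattainable without the second, and then examine what restricting to injective maps achieves.

\subsection{Dimension of envelopes}
The injective envelope $\epsilon X$ of a finite metric space $(X,d)$ is the set of pointwise minimal functions $g\colon X\to\Rp$ with $g(x)+g(y)\geq d_{xy}$ for all $x,y$, with the sup metric. It is a polyhedral complex of dimension at most $|X|/2$, and of dimension at most one for tree metrics. For $Z\subseteq X$, the envelope $\epsilon Z$ embeds isometrically in $\epsilon X$. See~\cite{dress,lang}.

\begin{proposition}
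If a weight functor $\F$ takes values in $\mets$ and is not of the form $\sle_\varphi$, then its $n$-point outputs include spaces whose envelopes have dimension $n/2-O(1)$.
\end{proposition}
\begin{proof}
Choose a profile with $a_k<a_{k+1}$. For large $n$, take $G$ and $Z$ from Lemma~\ref{lem:ring} with $r=2$ and $m=\lfloor(n-5k^3)/(2k)\rfloor$, padded to $n$ vertices. Put $d=\F w_G$. On $Z$, the metric $d$ is at least $a_{k+1}$ within blocks and at most $a_k$ between blocks. For each block $\{x,y\}$ choose a number $\eta$ with $|\eta|\leq(a_{k+1}-a_k)/2$, and put $g(x)=d_{xy}/2+\eta$ and $g(y)=d_{xy}/2-\eta$. Then $g\geq a_k/2$, so $g$ satisfies all the inequalities on $Z$. Equality holds on each block, so $g$ is minimal. Hence $\epsilon Z$ contains a cube of dimension $km=n/2-O(1)$.
\end{proof}

\subsection{Domains over injective maps}
When only injective pullbacks are required, there are methods with overlaps and few clusters, such as the $B_k$ methods of Jardine and Sibson~\cite{js}, in which distinct clusters share fewer than $k$ points. Bounding the overlaps turns out to be the only way to obtain a domain with few clusters.

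\begin{proposition}\label{prop:inj}
Let $\D$ be a class of weights closed under injective pullbacks and finite maxima, and let $t\geq0$. Either every flag cover equals $\rips(u)_t$ for some $u\in\D$, or there is a $k$ such that distinct clusters of $\rips(u)_t$ share fewer than $k$ points for all $u\in\D$. In the second case there are $O(n^k)$ clusters at scale $t$ on $n$ points.
\end{proposition}
\begin{proof}
The graphs $G_t(u)$, $u\in\D$, form a class closed under relabeling, induced subgraphs, and intersections on a common vertex set. Distinct maximal cliques $A,B$ contain non-adjacent vertices $a\in A\setminus B$ and $b\in B\setminus A$. If overlaps are unbounded, then taking $a$, $b$ and $n-2$ points of $A\cap B$ shows that the class contains $K_n$ minus an edge, for every $n\geq2$. Complete graphs are induced subgraphs of these, and all other graphs are intersections of them. If instead overlaps have fewer than $k$ points, a cluster with at least $k$ points is determined by any $k$ of them, which gives the bound.
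\end{proof}

For $m\geq3$, a metric is an \defn{$A^m$-metric}~\cite{cgs} if in every $m$-point subspace each point realizes the diameter of that subspace with some point. The problem of computing the projection to these metrics was left open in~\cite{cgs}, already for $m=4$. Threshold graphs solve it.

\begin{lemma}\label{lem:am}
A metric $d$ is an $A^m$-metric if and only if, for every $t$, each component of $G_t(d)$ containing a vertex of degree at least $m-1$ is complete.
\end{lemma}
\begin{proof}
An $m$-point subset violates the definition exactly when, in some $G_t(d)$, it is not a clique but has a vertex adjacent to all its other vertices. This proves sufficiency. Conversely, let $d$ be an $A^m$-metric and let $x$ have degree at least $m-1$. Any two neighbors of $x$ lie with $x$ in an $m$-point subset of the closed neighborhood $N[x]$, so $N[x]$ is a clique. Each $y\in N[x]$ then has degree at least $m-1$, so $N[y]$ is a clique containing $x$, and $N[y]\subseteq N[x]$. Thus $N[x]$ is the whole component.
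\end{proof}

\begin{proposition}
The greatest $A^m$-metric below a weight $u$ on $n$ points can be computed with $O(n^5)$ additions and comparisons. Its Rips sieve has at most $2^{m-2}n$ clusters at each scale.
\end{proposition}
\begin{proof}
Start with the shortest-path metric $d$ of $u$. While $d$ fails the condition of Lemma~\ref{lem:am}, take the least $t$ at which it fails and an offending component $K$. Replace $d$ by $\min(d,t)$ on $K\times K$, and pass to the shortest-path metric again.

Let $w\leq d$ be an $A^m$-metric. Since $G_t(w)\supseteq G_t(d)$, Lemma~\ref{lem:am} shows that $K$ is a clique of $G_t(w)$. As $w$ is also a metric, it stays below $d$ after the round. Hence the procedure, if it stops, returns the greatest $A^m$-metric below $u$.

In a round at scale $t$, any path using a lowered pair has length at least $t$. So the threshold graphs below $t$ are unchanged, and the next round takes place at a scale at least $t$. The round adds an edge to $G_t(d)$. The number of edges at the current scale therefore increases strictly from round to round, and there are at most $\binom n2$ rounds. Each costs $O(n^3)$: there is one shortest-path computation, and $t$ is found by inserting the edges in increasing order while maintaining degrees and components.

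Finally, by Lemma~\ref{lem:am}, each point lies in a complete component or has at most $m-2$ neighbors. In either case it belongs to at most $2^{m-2}$ clusters.
\end{proof}

\subsection{Discussion: Scope of the results}
Theorem~\ref{thm:main}, like the correspondence it extends, is structural. It reduces the study of all sieving functors to that of clustering domains of metrics, but does not list those domains. The later theorems make the answer explicit whenever the outputs are required to be simple, whether in their overlap pattern, their number of clusters or their geometry, and in each case the answer is a rescaled single-linkage.

Both features of the setting matter for this. Without the flag condition, the cover by closed balls of radius $t$ is functorial and has at most $n$ members. With injective maps only, the $B_k$ methods and the $A^m$-metrics give overlapping clusters in polynomial number. Proposition~\ref{prop:inj} accounts for the stationary methods of this last kind, and we do not know a comparable description of the non-stationary ones.

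\begin{thebibliography}{99}

\bibitem{bd} H.-J. Bandelt and A. Dress, Weak hierarchies associated with similarity measures: an additive clustering technique, \emph{Bull. Math. Biol.} 51 (1989), 133--166.

\bibitem{bourgain} J. Bourgain, On Lipschitz embedding of finite metric spaces in Hilbert space, \emph{Israel J. Math.} 52 (1985), 46--52.

\bibitem{cm10} G. Carlsson and F. M\'emoli, Characterization, stability and convergence of hierarchical clustering methods, \emph{J. Mach. Learn. Res.} 11 (2010), 1425--1470.

\bibitem{cm13} G. Carlsson and F. M\'emoli, Classifying clustering schemes, \emph{Found. Comput. Math.} 13 (2013), 221--252.

\bibitem{cghs} J. Culbertson, D. P. Guralnik, J. Hansen and P. F. Stiller, Consistency constraints for overlapping data clustering, arXiv:1608.04331.

\bibitem{cgs} J. Culbertson, D. P. Guralnik and P. F. Stiller, Functorial hierarchical clustering with overlaps, \emph{Discrete Appl. Math.} 236 (2018), 108--123; arXiv:1609.02513.

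\bibitem{dl} M. Deza and M. Laurent, \emph{Geometry of Cuts and Metrics}, Springer, 1997.

\bibitem{dress} A. Dress, Trees, tight extensions of metric spaces, and the cohomological dimension of certain groups, \emph{Adv. Math.} 53 (1984), 321--402.

\bibitem{janowitz} M. F. Janowitz, \emph{Ordinal and Relational Clustering}, World Scientific, 2010.

\bibitem{js} N. Jardine and R. Sibson, \emph{Mathematical Taxonomy}, Wiley, 1971.

\bibitem{kleinberg} J. Kleinberg, An impossibility theorem for clustering, \emph{Advances in Neural Information Processing Systems} 15 (2002).

\bibitem{kdgt} D. Kuroda, M. Dreveton, M. Grossglauser and P. Thiran, Hierarchical clustering can jointly satisfy richness, consistency, and scale invariance, arXiv:2609.11173.

\bibitem{lang} U. Lang, Injective hulls of certain discrete metric spaces and groups, \emph{J. Topol. Anal.} 5 (2013), 297--331.

\bibitem{llr} N. Linial, E. London and Y. Rabinovich, The geometry of graphs and some of its algorithmic applications, \emph{Combinatorica} 15 (1995), 215--245.

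\bibitem{lps} A. Lubotzky, R. Phillips and P. Sarnak, Ramanujan graphs, \emph{Combinatorica} 8 (1988), 261--277.

\bibitem{mp} F. M\'emoli and G. V. F. Pinto, Motivic clustering schemes for directed graphs, arXiv:2001.00278.

\bibitem{mw} F. M\'emoli and Z. Wan, On $p$-metric spaces and the $p$-Gromov--Hausdorff distance, arXiv:1912.00564.

\bibitem{mm} J. W. Moon and L. Moser, On cliques in graphs, \emph{Israel J. Math.} 3 (1965), 23--28.

\bibitem{shiebler} D. Shiebler, Functorial clustering via simplicial complexes, NeurIPS Workshop on Topological Data Analysis and Beyond, 2020.

\end{thebibliography}

\end{document}
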